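# Sharp Influence Bounds for Robust and Computation-Aware Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust computation-aware Gaussian processes (RCaGPs) down-weight outliers and compress $n$ observations with $i$ linear actions. Their known guarantee is that one outlier moves the posterior by a bounded Kullback–Leibler divergence when the actions are held fixed. It gives no rate and does not cover learned actions. We first determine which weight functions give bounded influence, for any number of outliers. One condition characterizes robustness for fixed actions and also suffices for conjugate gradient and trained actions. A strictly stronger one is necessary and sufficient to cover all data-dependent actions. We then show that multiplying the actions by the robust weights makes the influence vanish as $n$ grows. For periodic Matérn kernels on a grid, with effective dimension $d$, the expected influence of $k$ randomly placed outliers with adversarial values is $O((k\min\{i,d\}+k^2)/n)$. With order $d$ actions, this is optimal among all accurate approximations of the robust posterior, including exact inference. Fixed actions with comparable posterior variance lose a factor $n/i$ already for one outlier.

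## 1 Introduction

Gaussian process (GP) regression is costly on large datasets and sensitive to corrupted responses. Robust conjugate GPs (RCGPs) [2] address the second problem by weighting observations. Computation-aware GPs [3, 4] address the first by conditioning on a few linear combinations of the data, called actions. Sinaga, Martinelli and Kaski [1] combined the two into RCaGP. Their main robustness result [1, Proposition 4.1] bounds the posterior influence function (PIF) of a single outlier $y^c$, for fixed actions and a bounded weight $w$:

$$\mathrm{PIF}\le C_1\,\big(w(x,y^c)^2\,y^c\big)^2+C_2. \tag{1}$$

Two questions remain. RCaGP learns its actions, so an outlier can also act through them. Moreover, a bounded PIF need not be a small one. If the only action averages the responses, one huge outlier makes that average uninformative, and the posterior reverts to the prior. The PIF stays bounded although every clean observation has been lost.

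**Contributions.** This work answers both questions. Specifically, it

1. **(Characterization)** extends (1) to any number of outliers and to learned actions, and identifies the exact conditions on the weight (Proposition 4.1).
2. **(Rate)** proves an influence bound for reweighted actions whose constant is independent of $n$, $i$ and the conditioning of the kernel matrix (Proposition 4.2).
3. **(Optimality)** proves a lower bound for every accurate procedure, which matches that rate under polynomial spectral decay, and a larger one for fixed actions (Propositions 4.3 and 4.4, Corollary 6.1).

## 2 Background

**Robust conjugate GP.** Consider data $(x_j,y_j)_{j=1}^n$ with $n\ge2$, noise variance $\sigma^2$, and a GP prior with mean $m$ and Gram matrix $K\succ0$. Let $f\sim\mathcal N(0,K)$ be the centred latent values. For a bounded weight $w>0$ that is differentiable in $y$, put

$$\lambda_j=\frac{2w(x_j,y_j)^2}{\sigma^4},\qquad z_j=y_j-m(x_j)-\sigma^2\partial_y\log w(x_j,y_j)^2,\qquad \psi_j=\lambda_jz_j .$$

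Let $\Lambda=\operatorname{diag}(\lambda_j)$ and $D=\Lambda^{-1}$. In the notation of [1], $D=\sigma^2J_w$ and $z=y-m_w$. The RCGP posterior $q_*=\mathcal N(\mu_*,\Sigma_*)$ is proportional to the prior times $\exp(\psi^\top f-\frac12f^\top\Lambda f)$.

We choose the unit of $y$ so that $\sup_{j,y_j}\lambda_j=1$, which changes no divergence. Define

$$B_1=\sup_{j,y_j}\lambda_j|z_j|,\qquad B_2=\sup_{j,y_j}\lambda_j^{1/2}|z_j|\ \ge B_1 .$$

For the inverse multiquadric (IMQ) weight of [1, 2], with threshold $c$ and residual $r=y_j-m(x_j)$,

$$\lambda_j=(1+r^2/c^2)^{-1},\qquad z_j=r+\frac{2\sigma^2r}{c^2+r^2},\qquad B_2\le c+\sigma^2/c .$$

The kernel, $m$, $\sigma$ and $w$ are fixed throughout.

**Computation-aware inference.** Let $S\in\mathbb R^{n\times i}$ have full column rank, and put $\tilde C=S(S^\top(K+D)S)^{-1}S^\top$. The RCaGP posterior is $q=\mathcal N(\mu,\Sigma)$ with $\mu=K\tilde Cz$ and $\Sigma=K-K\tilde CK$. By the Woodbury identity,

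$$\Sigma^{-1}=K^{-1}+P,\qquad \mu=\Sigma Pz,\qquad P=S(S^\top DS)^{-1}S^\top. \tag{2}$$

Since $D^{1/2}PD^{1/2}$ is an orthogonal projection, $0\preceq P\preceq\Lambda\preceq I$.

**Posterior influence.** Let $y^c$ agree with $y$ outside a set $O$, and mark quantities computed from $y^c$ with a prime. Define

$$\mathrm{PIF}(y^c)=\mathrm{KL}(q\,\|\,q'),\qquad \mathrm{PIF}_O=\sup_{y^c}\mathrm{PIF}(y^c),\qquad \overline{\mathrm{PIF}}_k=\mathbb E\,\mathrm{PIF}_O ,$$

where the expectation is over a uniformly random $O$ of size $k$. The outlier values are thus chosen after their positions are known. Both posteriors extend to new inputs through the same prior conditional, so the PIF is also the divergence between the full processes.

## 3 Data-Dependent Actions

### 3.1 Policies

A *policy* maps the responses to an action matrix. It is rerun on the contaminated data. We single out four kinds.

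- **Fixed:** $S$ does not depend on $y$.
- **Reweighted:** $S=\Lambda U$, where $U$ has orthonormal columns and does not depend on $y$.
- **Conjugate gradient (CG):** $S$ is a basis of $\operatorname{span}\{(K+D)^lz:0\le l<i\}$.
- **Trained:** the evidence lower bound (ELBO) of $S$ is at least that of a given fixed or reweighted policy.

Up to terms independent of $S$, the ELBO equals both $-\mathrm{KL}(q\|q_*)$ and

$$\ell(q)=\mathbb E_q\big[\psi^\top f-\tfrac12f^\top\Lambda f\big]-\mathrm{KL}(q\,\|\,\mathcal N(0,K)).$$

Trained policies include global maximizers over dense or block-sparse actions. They also include any optimizer that starts from the given policy and returns its best iterate.

### 3.2 Reweighted actions

Reweighting suppresses an outlier before it is mixed with other observations. It costs $O(ni)$ operations, and any basis of the range of $U$ gives the same posterior. Let $u_j^\top$ be the rows of $U$, and set

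$$\Pi=UU^\top,\qquad E=(I-\Pi)K(I-\Pi),\qquad \gamma=\|E\|,\qquad Q=U^\top KU+\gamma I,$$

$$\Gamma=UQ(I+Q)^{-1}U^\top+\frac{E}{1+\gamma}\ \preceq I,\qquad \tau=\max_j\Gamma_{jj},\qquad h=\max_j\|u_j\|^2 .$$

Call $U$ *admissible* if $\gamma\le1$, or if its columns are $i$ leading eigenvectors of $K$, for any $i$. The first case covers all actions that capture the kernel down to the noise level.

In the second case, let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $K$, so that $\gamma=\gamma_{i+1}$ (with $\gamma_{n+1}=0$). The eigenvalues of $\Gamma$ are $(\gamma_l+\gamma)/(1+\gamma_l+\gamma)$ for $l\le i$ and $\gamma_l/(1+\gamma)$ for $l>i$. Hence

$$\Gamma\preceq2K(I+K)^{-1},\qquad(1+\gamma)\Gamma\preceq2K. \tag{3}$$

For every $i$, then, $\tau$ is at most twice the largest posterior variance of an exact GP with unit noise.

## 4 Theoretical Analysis

Proposition 4.1 settles when the influence is bounded, and Proposition 4.2 bounds its size. Propositions 4.3 and 4.4 give the lower bounds.

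**Proposition 4.1.**

(a) *For every fixed, reweighted, CG or trained policy there are $C_1,C_2$, independent of $O$ and $y^c$, such that*

$$\mathrm{PIF}(y^c)\le C_1\sum_{j\in O}(\psi_j')^2+C_2 .$$

*Thus $B_1<\infty$ gives bounded influence for any number of outliers.*

(b) *If $S$ is fixed and its $j$-th row is nonzero, then $\mathrm{PIF}_{\{j\}}<\infty$ if and only if $\sup_{y_j}|\psi_j|<\infty$.*

(c) *Every policy satisfies $\mathrm{PIF}_O\le\operatorname{tr}K+2n(1+\|K\|)B_2^2$. If $B_2=\infty$, then for each $1\le i<n$ some policy with $i$ actions has unbounded influence under one outlier.*

For weights $w\propto(1+r^2)^{-\alpha/2}$, the threshold is therefore $\alpha\ge1/2$ for fixed actions and $\alpha\ge1$ for arbitrary policies.

When $\partial_yw^2$ is bounded, (1) is the special case of (a) with one outlier and fixed actions. This derivative condition cannot be omitted. The weight $w^2=(2+\sin y^4)/(1+y^2)$ meets the hypotheses of [1], yet its influence is unbounded by (b). The argument in [1] also inverts the rank-$i$ matrix $\tilde C$, so we do not rely on it. Our proof is in Appendix B.

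For the next result, fix $\eta>0$ and call $O$ *regular* if $\sum_{j\notin O}\lambda_ju_ju_j^\top\succeq\eta I$.

**Proposition 4.2.** *Use reweighted actions with admissible $U$. Suppose that $B_1<\infty$, that $\max_jK_{jj}\le\kappa$, and that the clean data satisfy $U^\top\Lambda U\succeq4\eta I$. The following hold with $C$ depending only on $B_1,\kappa,\eta$.*

(a) *There are numbers $a_j\ge1$, computed from the clean fit, with $\sum_ja_j^2\le Cn$ and $\max_ja_j^2\le Cn(\tau+h)$, such that every regular $O$ satisfies*

$$\mathrm{PIF}_O\le C\tau\Big(\sum_{j\in O}a_j\Big)^2 .$$

*Every $O$ with $|O|h\le3\eta$ is regular.*

(b) *Let $1\le k\le n/2$ and $h\le\eta/(16\log n)$. A uniformly random $O$ of size $k$ is regular with probability at least $1-n^{-3}$, and*

$$\mathbb E\big[\mathrm{PIF}_O\,\mathbf 1\{O\text{ regular}\}\big]\le C\Big(k\tau+\frac{k^2}{n}\Big).$$

*If $B_2<\infty$, the same bound holds for $\overline{\mathrm{PIF}}_k$, with $C$ also depending on $B_2$.*

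(c) *If $\gamma\le1$, every policy trained from $\Lambda U$ satisfies the influence bounds in (a) and (b) with an additional term $Cn\gamma$.*

No noise model or smoothness is assumed for the responses. With IMQ weights, the condition on the clean data holds whenever their residuals are bounded. The proof rests on an identity, (S4), that expresses the change in the posterior score through two vectors supported on $O$. It is given in Appendix C.

We next bound the influence of any procedure that approximates RCGP. Take IMQ weights and the responses $\mathcal Y=\{y:|y_j-m(x_j)|=c\text{ for all }j\}$. Call a map $y\mapsto\mathcal N(\mu,\Sigma)$ *$V$-accurate* if $\Sigma\preceq VI$ on $\mathcal Y$ and, for $y$ uniform on $\mathcal Y$,

$$\mathbb E\|\mu-\mu_*\|^2\le\tfrac1{16}\mathbb E\|\mu_*\|^2,\qquad \max_{\mathcal Y}\|\mu-\mu_*\|\le\tfrac14\max_{\mathcal Y}\|\mu_*\| .$$

Exact RCGP is $2$-accurate. Some accuracy requirement is needed, because ignoring the data gives zero influence.

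**Proposition 4.3.** *Let $R=K(K+2I)^{-1}$. For $1\le k\le n$, every $V$-accurate procedure satisfies*

$$\max_{y\in\mathcal Y}\overline{\mathrm{PIF}}_k\ge\frac{c^2}{2V}\max\Big\{\frac kn\|R\|_F^2,\ \frac{k^2}{16n^2}\|R\|_{\infty\to2}^2\Big\}.$$

Fixed actions face two further obstructions.

**Proposition 4.4.** *Take IMQ weights, any clean data, and any fixed $S$ with $i$ columns.*

(a) *Let $d_S=\operatorname{tr}(\Sigma P)$ be the degrees of freedom of the clean fit, and let $v_S=\max_j\Sigma_{jj}$. Then*

$$\overline{\mathrm{PIF}}_1\ge\frac{c^2}{18}\cdot\frac{d_S^2}{i\,n\,v_S}.$$

(b) *Let $O$ be uniformly random of size $k<n$. As $\min_{j\in O}|y_j^c|\to\infty$, the posterior converges to a limit that depends only on the responses in a set $J(O)$, where $\mathbb E|J(O)|\le i(n-k)/(k+1)$.*

With 25 fixed actions and 10% gross outliers, the limiting posterior thus uses fewer than 225 observations on average, however large $n$ is. Both propositions are proved in Appendix D.

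## 5 Related Work

**Bounded influence.** The bound (1) extends that of Altamirano et al. [2] for exact RCGP. Related work proves bounded PIFs for multi-output GPs [5], simulation-based inference [6] and inverse problems [7].

**Quantitative robustness.** The closest quantitative result we know is due to Ezzerg et al. [8]. For exact RCGP with plateau weights, they show that $k$ corruptions at arbitrary positions move the predictive mean by $O(\sqrt k)$ posterior standard deviations. That standardized bound does not decrease with $n$. Ours does, and it controls the whole posterior under approximate inference. Maciazek [9] studies the sensitivity of ordinary GP posteriors with bounded responses.

**Computation-aware GPs.** CG and trained actions come from [3, 4], and contraction rates without outliers are proved in [10]. Precision-weighted projections of the data already occur in sparse variational GPs and their robust version [11, 2]. Our contribution is their influence analysis as actions.

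**Tools.** We use the uniform boundedness of weighted projections [12, 13] and a random-restriction argument in the style of Rudelson and Vershynin [16]. The counting in Proposition 4.4(b) is the sampling lemma of Gärtner and Welzl [17].

## 6 Rates for Matérn Kernels

Suppose that $K$ has eigenvalues $\gamma_l\asymp nl^{-b}$ with $b>1$, and an orthonormal eigenbasis with entries $O(n^{-1/2})$. Its effective dimension has order $d=n^{1/b}$.

The periodic Matérn-$\nu$ kernel on a regular grid in dimension $p$ is an example, with $b=1+2\nu/p$. Its eigenvectors are the real Fourier modes. Summing the aliased Fourier coefficients gives an eigenvalue of order $n(1+|\zeta|)^{-2\nu-p}$ at frequency $\zeta$.

**Corollary 6.1.** *Take IMQ weights and clean residuals bounded by a constant. Let $U$ consist of the first $i$ vectors of this eigenbasis. There are $c_0,C_0>0$ such that the following hold for large $n$, $1\le k\le n/2$ and $1\le i\le c_0n/\log n$.*

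(a) *Reweighted actions satisfy*

$$\overline{\mathrm{PIF}}_k\lesssim\frac{k\min\{i,d\}+k^2}{n}.$$

*Moreover, $\mathrm{PIF}_O\lesssim k^2\,i\min\{i,d\}/n$ for every $O$ of size $k\le c_0n/i$.*

(b) *For $i\ge C_0d$, reweighted actions are $2$-accurate and have $\max_j\Sigma_{jj}\lesssim d/n$. Every $V$-accurate procedure has $\max_{\mathcal Y}\overline{\mathrm{PIF}}_k\gtrsim(kd+k^2)/(Vn)$.*

(c) *For $i\ge C_0d\,(n/k)^{2/b}$, every policy trained from $\Lambda U$ has $\overline{\mathrm{PIF}}_k\lesssim(kd+k^2)/n$.*

(d) *Every fixed $S$ with $\max_j\Sigma_{jj}\lesssim d/n$ has $\overline{\mathrm{PIF}}_1\gtrsim d/i$. This part holds for all $i\le n$.*

At $i=\lceil C_0d\rceil$ and $y\in\mathcal Y$, the policies $U$ and $\Lambda U$ give the same clean posterior. Yet one outlier has average influence $\Omega(1)$ under the first and $O(d/n)$ under the second. By (c), order $d$ trained actions also attain this upper rate at any fixed contamination fraction. The proof is in Appendix E.

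## 7 Conclusion

The weight function and the action policy together determine whether RCaGP has bounded influence. The size of that influence depends strongly on the policy. Fixed actions can amplify an outlier by a factor $n/i$. In the setting of Section 6, reweighted actions attain the best rate available to any accurate procedure.

**Limitations.** The matching rates concern random outlier positions. Our bounds for prescribed positions and the extra term for trained actions are not claimed to be sharp. We do not treat corrupted inputs, or kernels, prior means and thresholds estimated from contaminated data.

# Supplementary Material

Appendix A collects auxiliary facts. Appendices B and C prove the characterization and the upper bounds, Appendix D the lower bounds, and Appendix E the corollary. We write $\|v\|_M^2=v^\top Mv$.

## A Auxiliary Lemmas

For Gaussians $q_l=\mathcal N(\mu_l,\Sigma_l)$ and $\phi(t)=t-1-\log t$,

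$$2\,\mathrm{KL}(q_1\|q_2)=\|\mu_1-\mu_2\|^2_{\Sigma_2^{-1}}+\sum_t\phi(t), \tag{S1}$$

where $t$ runs over the eigenvalues of $\Sigma_2^{-1}\Sigma_1$.

**Lemma A.1.**

(i) *$2\,\mathrm{KL}(q_1\|q_2)\le\mathbb E_{q_1}\|\nabla\log(q_2/q_1)\|^2_{\Sigma_2}$.*

(ii) *If $\Sigma_2\preceq L\Sigma_3$, then*

$$\mathrm{KL}(q_1\|q_3)\le C_L\big[\mathrm{KL}(q_1\|q_2)+\mathrm{KL}(q_2\|q_3)\big],\qquad \mathrm{KL}(q_2\|q_3)\le C_L\,\mathrm{KL}(q_3\|q_2).$$

(iii) *If $K^{-1}\preceq\Sigma_l^{-1}\preceq K^{-1}+I$ for $l=1,2$, then*

$$\tfrac12\|\mu_1-\mu_2\|^2_{K^{-1}}\le\mathrm{KL}(q_1\|q_2)\le\tfrac12(1+\|K\|)\|\mu_1-\mu_2\|^2_{K^{-1}}+\operatorname{tr}K .$$

*Proof:* (i) This is a case of the Gaussian log-Sobolev inequality. Directly, the right side equals $\|\mu_1-\mu_2\|^2_{\Sigma_2^{-1}}+\sum_t(t-2+1/t)$, and $-\log t\le1/t-1$.

(ii) The mean terms are handled by $\Sigma_3^{-1}\preceq L\Sigma_2^{-1}$ and the triangle inequality. For the covariance terms, change coordinates so that $\Sigma_2=I$. The covariance term of $2\,\mathrm{KL}(q_1\|q_3)$ is the sum of the other two plus $\operatorname{tr}[(\Sigma_3^{-1}-I)(\Sigma_1-I)]$. For $0<s\le L$ and $t>0$,

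$$|s-1||t-1|\le C_L(\phi(s)+\phi(t)),$$

because $(t-1)^2\lesssim\phi(t)$ on bounded intervals and $t-1\lesssim\phi(t)$ for $t\ge2$. Expand the trace in the two eigenbases, whose squared inner products form a doubly stochastic matrix. This gives the first claim. The second follows from $\phi(s)\le C_L\phi(1/s)$ on $(0,L]$.

(iii) Use $K^{-1}+I\preceq(1+\|K\|)K^{-1}$, together with $\operatorname{tr}(\Sigma_2^{-1}\Sigma_1)-n\le\operatorname{tr}K$ and $\log\det(\Sigma_2\Sigma_1^{-1})\le\log\det(I+K)\le\operatorname{tr}K$. ∎

**Lemma A.2** ([12, 13]). *For $S$ of full column rank, $\|S(S^\top DS)^{-1}S^\top D\|$ is bounded uniformly over positive diagonal $D$.*

*Proof:* By Cramer's rule and the Cauchy–Binet formula, $(S^\top DS)^{-1}S^\top Dv$ is a convex combination of the vectors $S_J^{-1}v_J$. Here $S_J$ ranges over the finitely many invertible $i\times i$ row submatrices, with weights proportional to $\det(S_J)^2\det D_J$. ∎

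## B Characterization of Robustness

*Proof of Proposition 4.1:*

(a) By Lemma A.1(iii), it suffices to show $\|\mu\|\le C(1+\|\psi\|)$ for all responses, with $C$ independent of them.

For fixed actions, $\mu=\Sigma(PD)\psi$. For reweighted actions, $\mu=\Sigma\,[U(U^\top\Lambda U)^{-1}U^\top\Lambda]^\top\psi$. In both cases, Lemma A.2 and $\Sigma\preceq K$ give the claim.

For CG actions, $v=\tilde Cz$ is a CG iterate for $(K+D)v=z$, started at zero. Such iterates have nondecreasing Euclidean norm [14, Theorem 2.1] and terminate at the solution, which is $K^{-1}\Sigma_*\psi$. Hence $\|\mu\|=\|Kv\|\le\|K\|^2\|K^{-1}\|\|\psi\|$.

For trained actions, let $q_0$ be the posterior of the reference policy. Its mean satisfies $\|\mu_0\|\le C\|\psi\|$. Lemma A.1(iii), applied to $q_0$ and the prior, then gives $\ell(q_0)\ge-C(1+\|\psi\|^2)$. On the other hand,

$$\ell(q_0)\le\ell(q)\le\psi^\top\mu-\tfrac12\|\mu\|^2_{K^{-1}}\le\|\psi\|_K^2-\tfrac14\|\mu\|^2_{K^{-1}} .$$

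Combining the two bounds proves the claim.

(b) Sufficiency is (a). For necessity, note that $P'z'=\Sigma'^{-1}\mu'$ and that $\Sigma'^{-1}$ is uniformly bounded. By Lemma A.1(iii), the PIF is unbounded whenever $P'z'$ is.

Choose $s\in\operatorname{range}S$ with $s_j=1$, and put $A=\sum_{l\ne j}D_{ll}s_l^2$. The entry $P'_{jj}$ is the maximum of $v_j^2/(v^\top D'v)$ over nonzero $v\in\operatorname{range}S$. Since $D'_{jj}\ge1$,

$$P'_{jj}D'_{jj}\ge\frac{D'_{jj}}{D'_{jj}+A}\ge\frac1{1+A}.$$

Therefore $|(P'z')_j|\ge|\psi'_j|/(1+A)-\|z\|$, which is unbounded if $\psi_j'$ is.

(c) The mean minimizes $\|f\|^2_{K^{-1}}+\|z-f\|_P^2$. Comparing with $f=0$ gives $\|\mu\|^2_{K^{-1}}\le z^\top\Lambda z\le nB_2^2$. The same holds for $\mu'$, so Lemma A.1(iii) gives the bound.

Conversely, suppose $\lambda_j^{1/2}z_j$ is unbounded, and fix $l\ne j$. Use the action $e_l+\lambda_j^{1/2}e_j$ and $i-1$ coordinate vectors other than $e_j,e_l$. These actions have disjoint supports. Contaminating $y_j$ therefore gives

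$$(P'z')_l=\frac{z_l+(\lambda_j')^{1/2}z'_j}{D_{ll}+1},$$

which is unbounded. ∎

## C Influence of Reweighted Actions

In this appendix $C$ depends only on $B_1,\kappa,\eta$, unless stated otherwise. Put

$$G=U^\top\Lambda U,\quad W=G^{-1}U^\top\Lambda,\quad H=UW,\quad N=(I-H)K(I-H)^\top,\quad \rho=H(z-\mu).$$

Direct substitution gives

$$WU=I,\qquad WDW^\top=G^{-1},\qquad WW^\top\preceq G^{-1},\qquad P=W^\top GW=\Lambda H=H^\top\Lambda .$$

We use admissibility only through

$$(1+\gamma)\tau\le C,\qquad I+WKW^\top\succeq\tfrac12(1+\gamma)I. \tag{S2}$$

Both statements are immediate if $\gamma\le1$. For leading eigenvectors, they follow from (3) and $K\succeq\gamma\Pi$.

**Lemma C.1.** *For any responses with $G\succeq\eta I$,*

$$H\Sigma H^\top\preceq C\Gamma,\qquad N\preceq C(1+\gamma)\Gamma,\qquad \|N\|\le C\gamma,\qquad \Sigma\preceq C(1+\gamma)\Gamma,$$

$$\mu\mu^\top\preceq Cn\Gamma,\qquad \|\rho\|^2\le Cn/(1+\gamma)^2 .$$

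*Proof:* Since $K\preceq2\Pi K\Pi+2E$, we have $WKW^\top\preceq2U^\top KU+2(\gamma/\eta)I\preceq CQ$. By (2) and the Woodbury identity,

$$W\Sigma W^\top=\big((WKW^\top)^{-1}+G\big)^{-1}\preceq C(Q^{-1}+I)^{-1}.$$

This proves the first bound. Next, $(I-H)\Pi=0$, so

$$N=(I-H)E(I-H)^\top\preceq2E+2(\gamma/\eta)\Pi .$$

Together with $Q\succeq\gamma I$, this gives both bounds on $N$. The bound on $\Sigma$ follows from $\Sigma\preceq2H\Sigma H^\top+2N$.

Let $t=Wz=G^{-1}U^\top\psi$, so that $\|t\|^2\le Cn$. Let $M=WKW^\top+G^{-1}$. By (S2) and $G\preceq I$, we have $M\succeq\frac12(1+\gamma)I$. The columns of $W^\top$ span the actions, so $\mu=Kv$ with $v=W^\top M^{-1}t$. Consequently,

$$\rho=UG^{-1}M^{-1}t,\qquad v^\top Kv\le t^\top M^{-1}t\le Cn/(1+\gamma).$$

The first identity bounds $\rho$. Finally, $H\mu=H\Sigma H^\top\psi$, so Cauchy–Schwarz gives, for every $\beta\in\mathbb R^n$,

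$$(\beta^\top H\mu)^2\le C\|\beta\|_\Gamma^2\|\psi\|_\Gamma^2\le Cn\|\beta\|_\Gamma^2,\qquad (\beta^\top(I-H)\mu)^2\le\|\beta\|_N^2\,v^\top Kv\le Cn\|\beta\|_\Gamma^2 .$$

Adding the two parts bounds $\mu\mu^\top$. ∎

**Lemma C.2.** *Let $T\succeq0$, let $a\in[0,\infty)^n$, and put*

$$Z(O)=\max\{\|\beta\|_T:\operatorname{supp}\beta\subseteq O,\ |\beta_j|\le a_j\text{ for all }j\}.$$

*For $O$ uniformly random of size $1\le k\le n/2$, and an absolute constant $C$,*

$$\mathbb EZ(O)^2\le C\|a\|^2\Big(\frac kn\max_jT_{jj}+\frac{k^2}{n^2}\|T\|\Big).$$

*Proof:* With $g_j=a_jT^{1/2}e_j$, we have $Z(O)=\sup_{\|\omega\|\le1}\sum_{j\in O}|g_j^\top\omega|$. First include each index independently with probability $\pi=2k/n$. Let $\xi_j$ be the indicators and $\varepsilon_j$ independent signs. Symmetrization and contraction [18, Chapter 11] give

$$\mathbb EZ\le\pi Z(\{1,\dots,n\})+2\,\mathbb E\Big\|\sum_j\varepsilon_j\xi_jg_j\Big\|\le\pi\|T\|^{1/2}\|a\|+2\Big(\pi\sum_j\|g_j\|^2\Big)^{1/2}.$$

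Changing $\xi_j$ changes $Z$ by at most $\|g_j\|$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le\pi\sum_j\|g_j\|^2$. As $\sum_j\|g_j\|^2\le\|a\|^2\max_jT_{jj}$, the claim holds for independent sampling.

By Cantelli's inequality, this sample has at least $k$ elements with probability at least $1/3$. Since $Z$ is monotone in $O$, passing to a uniform set of size $k$ costs at most a factor $3$. ∎

*Proof of Proposition 4.2:*

(a) Define, from the clean data,

$$a_j=1+|\mu_j|+\sqrt{1+\gamma}\,|\rho_j|. \tag{S3}$$

Lemma C.1 gives $\|a\|^2\le Cn$ and $\mu_j^2\le Cn\tau$. Also $\rho_j^2\le h\|\rho\|^2$, because $\rho\in\operatorname{range}U$, and $nh\ge1$. This proves the bounds on $a$. Removing $O$ lowers $G$ by at most $|O|hI$, which proves the regularity criterion.

Let $O$ be regular, so that Lemma C.1 applies to both datasets. Put $\Delta=\Lambda'-\Lambda$ and $\delta=\psi'-\psi$, both supported on $O$. We claim that

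$$\nabla\log\frac{q'}{q}(f)=H'^\top(\delta-\Delta f)+(I-H')^\top\Delta H(z-f). \tag{S4}$$

Write $g=H(z-f)$. By (2), the left side is

$$P'(z'-f)-P(z-f)=H'^\top(\delta-\Delta f)+H'^\top\Lambda(z-f)-\Lambda g .$$

Since $U^\top\Lambda H=U^\top\Lambda$, the last two terms sum to $-(I-H')^\top\Lambda g$. Since $g\in\operatorname{range}U$, we also have $(I-H')^\top\Lambda'g=\Lambda'(I-H')g=0$. Adding this zero term proves (S4).

Lemma A.1(i), the bound $\Sigma'\preceq K$, and Lemma C.1 now yield

$$\begin{aligned}
\mathrm{KL}(q\|q')&\le\mathbb E_q\|\delta-\Delta f\|^2_{H'\Sigma'H'^\top}+\mathbb E_q\|\Delta H(z-f)\|^2_{N'}\\
&\le C\Big[\|\delta-\Delta\mu\|^2_\Gamma+(1+\gamma)\|\Delta\rho\|^2_\Gamma+(1+\gamma)\operatorname{tr}(\Gamma\Delta\Gamma\Delta)\Big].
\end{aligned}$$

The trace equals $\|\operatorname{diag}\Delta\|^2_{\Gamma\circ\Gamma}$, where $\circ$ is the entrywise product. The vectors $\delta-\Delta\mu$, $\sqrt{1+\gamma}\,\Delta\rho$ and $\operatorname{diag}\Delta$ are supported on $O$. Their $j$-th entries are at most $Ca_j$ in absolute value, whatever $y^c$ is. Taking $T=\Gamma+(1+\gamma)\Gamma\circ\Gamma$ in the definition of $Z$, we obtain

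$$\mathrm{PIF}_O\le CZ(O)^2. \tag{S5}$$

The Schur product theorem gives $0\preceq\Gamma\circ\Gamma\preceq\Gamma\circ I\preceq\tau I$. By (S2), $\|T\|\le C$ and $T_{jj}\le C\tau$. The triangle inequality gives $Z(O)\le\sum_{j\in O}a_jT_{jj}^{1/2}$, which proves (a).

(b) We use the following case of [15, Theorem 2.2]. Sample without replacement from a family of positive semidefinite $i\times i$ matrices of norm at most $h$. If the expected sum has least eigenvalue $\theta$, then the sum has least eigenvalue at most $\theta/2$ with probability at most $ie^{-\theta/(8h)}$.

Apply this to the matrices $\lambda_ju_ju_j^\top$ with $j\notin O$, for which $\theta\ge2\eta$. The set $O$ is irregular with probability at most $ne^{-\eta/(4h)}\le n^{-3}$. On regular sets, (S5) and Lemma C.2 give the stated bound.

If $B_2<\infty$, Proposition 4.1(c) bounds every $\mathrm{PIF}_O$ by $n\kappa+2n(1+n\kappa)B_2^2$. Irregular sets then contribute $O(1/n)$, which is absorbed in $k^2/n$.

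(c) Let $O$ be regular, and let $\tilde q,\tilde q'$ be the trained posteriors. We have $\nabla\log(q_*/q)=(I-H)^\top(\psi-\Lambda f)$. Lemmas A.1(i) and C.1 give

$$\mathrm{KL}(\tilde q\|q_*)\le\mathrm{KL}(q\|q_*)\le\tfrac12\|N\|\,\mathbb E_q\|\psi-\Lambda f\|^2\le Cn\gamma. \tag{S6}$$

The same holds with primes.

As $\gamma\le1$, Lemma C.1 gives $\Sigma\preceq CI$. Together with $\Sigma\preceq K$, this yields $\Sigma_*\preceq\Sigma\preceq C(K^{-1}+I)^{-1}$, and likewise with primes. By (2), all six posteriors have covariance at least $(K^{-1}+I)^{-1}$. Four applications of Lemma A.1(ii) therefore give

$$\mathrm{KL}(\tilde q\|\tilde q')\le C\big[\mathrm{KL}(\tilde q\|q_*)+\mathrm{KL}(q_*\|q)+\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q'_*)+\mathrm{KL}(q'_*\|\tilde q')\big].$$

The same lemma lets us reverse the second and fifth divergences. By (S6), the total is at most $C[\mathrm{KL}(q\|q')+n\gamma]$. Irregular sets are handled as in (b). ∎

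## D Lower Bounds

*Proof of Proposition 4.3:*

Identify $\mathcal Y$ with the sign vectors $\varepsilon\in\{\pm1\}^n$. On this set $\Lambda=\frac12I$ and $\mu_*(\varepsilon)=z_0R\varepsilon$, where $z_0=c+\sigma^2/c\ge c$. Let

$$F=\max_\varepsilon\ \mathbb E_O\max_{\varepsilon'}\|\mu(\varepsilon)-\mu(\varepsilon')\|^2,$$

where $\varepsilon'$ agrees with $\varepsilon$ outside $O$. By (S1), $\max_{\mathcal Y}\overline{\mathrm{PIF}}_k\ge F/(2V)$.

First draw $\varepsilon$ uniformly, and obtain $\varepsilon'$ by redrawing the signs in $O$. The Walsh expansion $\mu=\sum_A\hat\mu_A\prod_{j\in A}\varepsilon_j$ gives

$$F\ge2\sum_{A\ne\emptyset}\|\hat\mu_A\|^2\,\mathbb P(A\cap O\ne\emptyset)\ge\frac{2k}n\,\mathbb E\|\mu-\mathbb E\mu\|^2 .$$

Centring is a contraction in $L^2$, and $\mathbb E\mu_*=0$. Accuracy therefore implies $(\mathbb E\|\mu-\mathbb E\mu\|^2)^{1/2}\ge\frac34z_0\|R\|_F$. Hence $F\ge c^2(k/n)\|R\|_F^2$.

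Next let $\varepsilon^*$ maximize $\|\mu_*\|$, with value $L=z_0\|R\|_{\infty\to2}$. Start from $\varepsilon^{(0)}=-\varepsilon^*$. At each step, draw a fresh $O$ and set its coordinates to those of $\varepsilon^*$. After $t=\lceil n/k\rceil\le2n/k$ steps, linearity gives

$$\|\mathbb E\mu_*(\varepsilon^{(t)})-\mu_*(\varepsilon^{(0)})\|=2\big(1-(1-k/n)^t\big)L\ge L .$$

By accuracy, $\|\mathbb E\mu(\varepsilon^{(t)})-\mu(\varepsilon^{(0)})\|\ge L/2$. Each step moves $\mu$ by at most $\sqrt F$ in expectation, so $\sqrt F\ge kL/(4n)$. ∎

*Proof of Proposition 4.4:*

(a) Put $\theta_j=(P\Sigma P)_{jj}/P_{jj}$, with $\theta_j=0$ if $P_{jj}=0$. Fix $j$ with $P_{jj}>0$, and recall that $P_{jj}\le\lambda_j\le1$. Replace the $j$-th residual by $\pm r$, where

$$r^2=c^2(2/P_{jj}-1)\ge c^2/P_{jj}.$$

Both signs give $D'_{jj}=2/P_{jj}\ge D_{jj}$. They therefore give the same $P'$ and the same $\Sigma'\succeq\Sigma$. By the Sherman–Morrison formula,

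$$P'e_j=\frac{Pe_j}{3-P_{jj}D_{jj}},$$

and the denominator lies in $[2,3]$.

The two contaminated means differ by $2|z'_j|\Sigma'P'e_j$, with $|z'_j|\ge|r|$. In the norm $\|\cdot\|_{\Sigma'^{-1}}$, one of them is at least half this distance from $\mu$. By (S1),

$$\mathrm{PIF}_{\{j\}}\ge\tfrac12r^2(P'\Sigma'P')_{jj}\ge c^2\theta_j/18 .$$

Finally, $\operatorname{tr}P\le i$, and two applications of Cauchy–Schwarz give

$$d_S=\sum_je_j^\top\Sigma Pe_j\le\sum_j(\Sigma_{jj}P_{jj}\theta_j)^{1/2}\le\Big(v_S\,i\sum_j\theta_j\Big)^{1/2}.$$

Averaging the influence bound over $j$ proves (a).

(b) Let $J(O)$ index the rows of $S$ that lie outside the span of the rows in $O$. Every vector of $\mathcal S_O=\{s\in\operatorname{range}S:s_O=0\}$ is supported on $J(O)$.

For fixed $v$, the vector $s=P'v$ maximizes $2v^\top s-s^\top D's$ over $\operatorname{range}S$. It satisfies $\|s\|^2\le s^\top D's\le\|v\|^2$. Since $D'_{jj}\to\infty$ for $j\in O$, every limit point lies in $\mathcal S_O$. Dropping the nonpositive terms indexed by $O$ shows that each limit point maximizes the objective over $\mathcal S_O$, where the maximizer is unique. Thus $P'\to P_O$, a symmetric matrix that is supported on $J(O)\times J(O)$ and depends only on the responses in $J(O)$.

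Split $z'$ into its parts outside and inside $O$, each padded with zeros. Then $P'z'=P'z_{O^c}+P'D'\psi'_O$. The last term tends to zero by Lemma A.2, because $\psi'_O\to0$. By (2), the posterior converges to a limit with the stated dependence.

It remains to count the pairs $(O,j)$ with $j\in J(O)$. In any set of $k+1$ rows, those lying outside the span of the others are linearly independent, so there are at most $i$ of them. Hence $\binom nk\mathbb E|J(O)|\le i\binom n{k+1}$. ∎

## E Polynomial Spectral Decay

*Proof of Corollary 6.1:*

(a) The assumptions give $\kappa\lesssim1$, $h\lesssim i/n$ and $\tau\lesssim\operatorname{tr}\Gamma/n$. Bounded residuals allow a constant $\eta$. By (3), $\operatorname{tr}\Gamma\le2\sum_l\min\{1,\gamma_l\}\lesssim d$. Also $\operatorname{tr}\Gamma\le i+\sum_{l>i}\gamma_l/\gamma_{i+1}\lesssim i$. Now apply Proposition 4.2(a) and (b), with $c_0$ small.

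(b) Take $C_0$ large enough that $\gamma\le1$. Lemma C.1 then gives $\Sigma_{jj}\lesssim\tau\lesssim d/n$. On $\mathcal Y$ we have $P=\frac12\Pi$, so $\Sigma\preceq2I$ and $\mu=z_0R\Pi\varepsilon$.

We have $\|R\|_F^2\asymp d$. The leading unit eigenvector has $\ell_1$ norm at least the reciprocal of its $\ell_\infty$ norm, so $\|R\|_{\infty\to2}\gtrsim\sqrt n$. On the other hand,

$$\|R(I-\Pi)\|_F^2\le\sum_{l>i}\gamma_l^2\lesssim d\,(d/i)^{2b-1},\qquad \|R(I-\Pi)\|_{\infty\to2}\lesssim(d/i)^b\sqrt n .$$

Increasing $C_0$ gives accuracy. Proposition 4.3 gives the lower bound.

(c) Here $\gamma\le1$ and $n\gamma\lesssim n(d/i)^b\lesssim k^2/n$. Apply Proposition 4.2(c).

(d) The matrix $T=I-K^{-1/2}\Sigma K^{-1/2}$ satisfies $0\preceq T\preceq I$ and $\operatorname{tr}T=d_S$. With $t=\lceil d_S\rceil$, it follows that $\operatorname{tr}(KT)\le\sum_{l\le t}\gamma_l$. Hence

$$d\gtrsim\operatorname{tr}\Sigma\ge\sum_{l>t}\gamma_l .$$

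If $t\le n/2$, the last sum is at least of order $d^bt^{1-b}$, which forces $t\gtrsim d$. If $t>n/2$, this conclusion is immediate. So $d_S\gtrsim d$ for large $n$, and Proposition 4.4(a) gives $\overline{\mathrm{PIF}}_1\gtrsim d/i$. ∎
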